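\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mbf}{\mathbf}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Obs}{\mathsf{Obs}}
\newcommand{\Null}{\mathsf{Null}}
\newcommand{\lpn}{\varepsilon^{\mathrm{LPN}}_{k,\eta}}

\begin{document}

\title{Noiseless Tensor-Train Format Tensor Completion\\ Is as Hard as Learning Parity with Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of parameters of a tensor train (TT) of bounded rank grows linearly with its order $m$, yet the recovery guarantees for Riemannian gradient methods ask for exponentially many uniformly sampled entries. Lower bounds based on noisy linear equations do not explain this gap, because the entries are observed exactly. We prove that a superpolynomial gap persists without noise. Suppose that learning parity with noise in dimension $k$ is hard at some noise rate $o(1/\log k)$. Then no polynomial-time algorithm completes $2\times\cdots\times2$ sign tensors of TT-rank at most five noticeably better than the zero estimate, although $O(m)$ entries suffice statistically. At larger ranks, the conclusion follows from any constant noise rate, or from worst-case lattice problems. For fixed order and mode size $d$, we show under the noisy XOR hypothesis that $d^{m/2-o(1)}$ entries are needed at polylogarithmic rank, even if they are correct to polylogarithmically many digits. The main theorem also shows that read-once branching programs of width five cannot be learned efficiently from uniformly random examples.
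\end{abstract}

\noindent{\bf Key words.} Low-rank tensor completion, tensor train decomposition, statistical-computational gap, learning parity with noise, read-once branching programs

\medskip
\noindent{\bf AMS subject classifications.} 15A69 $\cdot$ 15A83 $\cdot$ 68Q17 $\cdot$ 68Q32

\section{Introduction}
High-order tensors arise in quantum state tomography, in the approximation of multivariate functions and in data analysis. They are usually far too large to be measured entry by entry, so one hopes to infer them from a small sample by means of a low-rank model. The tensor train (TT) format \cite{Ose} is a natural model for this purpose, since it describes a tensor of order $m$, mode size $d$ and TT-rank $r$ by at most $mdr^2$ numbers. The associated completion problem is
\begin{equation}\label{eq:model}
\text{given }\big(\mbf{x}_t,\T^*(\mbf{x}_t)\big)_{t=1}^n\text{ with }\mbf{x}_t\text{ independent and uniform in }[d]^m,\quad\text{estimate }\T^*.
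\end{equation}
Cai, Li and Xia \cite{CLX} proved that Riemannian gradient descent (RGD) with a spectral initialization solves \eqref{eq:model}. Bian, Cai, Zhang and Zhang \cite{BCZZ} introduced a preconditioned version (PRGD), proved its local linear convergence, and applied it to quantum state tomography, where $d=4$ and $m$ is the number of qubits. Both guarantees require more than $d^{m/2}$ entries. Thus the format removes the curse of dimensionality from storage, but the guarantees retain it. This raises a basic question: can a better metric, a better initialization or a different algorithm solve \eqref{eq:model} at a cost polynomial in $m$?

For noisy observations there is good evidence of a barrier. Barak and Moitra \cite{BM} related the threshold $d^{3/2}$ at order three to the refutation of random constraint satisfaction problems. Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{BBTV} derived lower bounds for noisy completion from the hardness of noisy linear equations. Noise is essential in these arguments, since noiseless linear equations are solved by Gaussian elimination. Indeed, a rank-one tensor with nonzero entries can be completed in polynomial time from $O(d^2m^2\log d)$ exact entries \cite{GL}. See \cite{LMSZ} for a recent account of this distinction.

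The same question appears in learning theory. A read-once branching program of width $w$ is a tensor train of rank at most $w$, and \eqref{eq:model} asks to learn it under the uniform distribution. Width two is learnable \cite{EKR}. The classical hardness result for automata \cite{KV} uses a specially designed input distribution. For the uniform distribution, Daniely and Vardi \cite{DV} proved hardness for automata with a growing number of states, assuming local pseudorandom generators of arbitrary polynomial stretch. Boneh et al.\ \cite{BIPSW} proposed a function that mixes sums modulo $2$ and $3$, has constant width, and is conjectured to be pseudorandom. Both hypotheses postulate that a simple \emph{noiseless} function is hard. To our knowledge, hardness of \eqref{eq:model} for growing order had not been derived from learning parity with noise (LPN) or learning with errors (LWE), even for ranks polynomial in $m$.

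This article gives such reductions. Its contributions are the following.
\begin{itemize}
\item {\it Exact entries and rank five.} If LPN in dimension $k$ is hard at some noise rate $o(1/\log k)$, then the sampled entries of an explicit random sign tensor with $d=2$ and TT-rank at most five cannot be efficiently distinguished from independent signs (Theorem~\ref{thm:main}). No polynomial-time algorithm can therefore complete it, whatever the format or rank of its output. The noise rate may be much higher, and hence the assumption weaker, than the rate $k^{-1/2}$ used for public-key encryption \cite{Ale}.
\item {\it Removal of noise in general.} Any family of sign tensors that is pseudorandom under a constant rate of noise yields a noiseless pseudorandom family, with TT-rank larger by a factor slightly above logarithmic (Theorem~\ref{thm:any}). Noiseless hardness at polynomial rank also follows from LWE with a nearly linear modulus, and so from worst-case lattice problems (Theorem~\ref{thm:lwe}).
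\item {\it The exponent $m/2$ at fixed order.} Under the noisy XOR hypothesis, tensors of rank $O(B\log d)$ need $d^{m/2-o(1)}$ entries even when each entry is correct to $B$ binary digits, for $\log d\le B\le d^{o(1)}$ (Theorem~\ref{thm:fixed}).
\end{itemize}

The proofs use several earlier ideas. Banerjee, Peikert and Rosen \cite{BPR} analyzed a deterministic function by inserting noise that almost never changes its value. Kim \cite{Kim} for LWE, and Ding, Jain and Komargodski \cite{DJK} for LPN, built pseudorandom functions in which the output of one level supplies the noise of the next. Conjunctions of all lengths were used as a source of noise by Boyle et al.\ \cite{BCG}, under a new assumption. Our task is to regenerate noise in a single pass over the index with only five states of memory, and to justify this from ordinary LPN.

Section~\ref{sec:pre} fixes the model and the hardness assumptions. Section~\ref{sec:method} constructs the hard tensors. Section~\ref{sec:hard} states the results and proves the main theorem. Section~\ref{sec:cons} discusses consequences and limitations, and Section~\ref{sec:end} concludes. The remaining proofs are in the appendices.

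{\bf Notations.} Tensors are written $\T$, matrices $\mbf{X}$ and vectors $\mbf{x}$. We put $[d]=\{1,\dots,d\}$, identify $[2]$ with $\F$, and write $\oplus$ for addition of bits. Logarithms are in base two. A random variable is \emph{fresh} if a new copy, independent of everything else, is drawn for every observation. A quantity is \emph{negligible} if it is $k^{-\omega(1)}$.

\section{Problem and Preliminaries}\label{sec:pre}

\subsection{TT-format Tensors}

{\bf Separation and TT-rank.} The $i$-th separation of $\T\in\mathbb{R}^{d\times\cdots\times d}$ is the matrix with rows indexed by $(x_1,\dots,x_i)$ and columns indexed by $(x_{i+1},\dots,x_m)$. The TT-rank is at most $r$ if all separations have rank at most $r$. Equivalently, $\T(\mbf{x})=T_1(x_1)\cdots T_m(x_m)$ for matrices with at most $r$ rows and columns \cite{Ose}. The spikiness of $\T$ is $d^{m/2}\|\T\|_\infty/\|\T\|_F$. A \emph{sign tensor} has entries $\pm1$, so its spikiness has the least possible value $1$.

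\medskip
{\bf Programs.} A \emph{read-once branching program of width $w$} has $w$ states. It starts in a fixed state and, for $i=1,\dots,m$, applies a map of the state set that depends on $i$ and $x_i$. Its final state determines a sign. Writing the maps as $0/1$ matrices shows that the resulting tensor has TT-rank at most $w$.

\medskip
{\bf Completion.} An algorithm \emph{$\delta$-completes} $\T$ if it outputs a circuit evaluating a tensor $\widehat\T$ with
\[
\|\widehat\T-\T\|_F^2\le(1-\delta)\|\T\|_F^2 .
\]
The zero tensor achieves $\delta=0$. Tensor trains of polynomial size are admissible outputs.

\subsection{Hardness Assumptions}

{\bf Indistinguishability.} Algorithms are randomized and may be non-uniform. They may toss a coin of rational bias at a cost polynomial in its bit length. All noise rates are rationals of polynomial bit length. For two laws $P$ and $Q$, let $\Delta_\tau(P,Q)$ be the supremum, over tests of cost $\tau$, of the difference between the acceptance probabilities under $P$ and $Q$. This quantity satisfies the triangle inequality and is at most the total variation distance. If a randomized map of cost $\sigma$ sends $P$ to $P'$ and $Q$ to $Q'$, then
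\begin{equation}\label{eq:post}
\Delta_\tau(P',Q')\le\Delta_{\tau+\sigma}(P,Q).
\end{equation}
For a random tensor $\T$, let $\Obs_n(\T)$ be the law of $n$ observations as in \eqref{eq:model}, with $\T$ drawn once. Let $\Null_n$ be the law in which the labels are replaced by fresh uniform signs. We identify a bit $z$ with the sign $(-1)^z$.

\medskip
{\bf Learning parity with noise.} Draw $\mbf{s}\in\F^k$ uniformly. An LPN sample is $(\mbf{x},\langle\mbf{x},\mbf{s}\rangle\oplus e)$, with fresh uniform $\mbf{x}\in\F^k$ and fresh $e\sim\Ber(\eta)$. Let $\lpn(n,\tau)$ be the distance $\Delta_\tau$ between $n$ such samples and $\Null_n$. The assumption $\mathrm{LPN}(\eta)$, with $\eta=\eta(k)$, says that this distance is negligible for all polynomial $n$ and $\tau$ \cite{BFKL}. Noise can always be added, so the assumption becomes weaker as $\eta$ increases to $1/2$.

\medskip
{\bf Sources and noisy XOR.} A \emph{source} $\mathbb{H}$ is a distribution of functions $h:[d]^k\to\{0,1\}$ that can be sampled and evaluated in polynomial time, and for which $h(\mbf{x})$ is a uniform bit at each fixed $\mbf{x}$. Define $\varepsilon_{\mathbb{H},\eta}(n,\tau)$ as above from the samples $(\mbf{x},h(\mbf{x})\oplus e)$. In the \emph{rank-one source},
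\[
h(\mbf{x})=s_1(x_1)\oplus\cdots\oplus s_k(x_k)
\]
with independent uniform bits $s_i(a)$. For $d=2$ this is LPN with a random constant added to the labels, which is at least as hard as LPN. For a fixed order $k=m\ge3$, the hypothesis $\mathrm{XOR}(m,\eta)$ says that the rank-one source satisfies
\[
\varepsilon_{\mathbb{H},\eta}\big(d^{m/2-\epsilon},\tau\big)\le\tfrac12
\]
for every $\epsilon>0$, every polynomial $\tau(d)$ and all large $d$. It is the planted form of the random XOR hypothesis; compare \cite{Fei,Ale,BM}.

\medskip
{\bf Learning with errors.} For a law $\chi$ on the integers, define $\varepsilon^{\mathrm{LWE}}_{k,q,\chi}(n,\tau)$ in the same way as for LPN, with $\mathbb{Z}_q$ in place of $\F$, errors $e\sim\chi$, and uniform labels in $\mathbb{Z}_q$ under the null law \cite{Reg}.

\section{Methodology}\label{sec:method}

\subsection{A Tensor Train That Generates Its Own Noise}
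Fix integers $k\ge1$ and $\lambda\ge2$. The tensor is a chain of $\lambda$ \emph{stages}. A stage reads an index $\mbf{x}$ consisting of matrices $\mbf{X}_j\in\F^{j\times k}$, $j\in[\lambda]$. Its key $K$ consists of independent uniform vectors $\mbf{s}_j\in\F^k$ and $\mbf{w}_j\in\F^j$, $j\in[\lambda]$. Put
\begin{equation}\label{eq:stage}
b=\mbf{X}_1\mbf{s}_1\oplus\mbf{w}_1,\qquad
A_j=\one[\mbf{X}_j\mbf{s}_j=\mbf{w}_j],\qquad
R=A_2\vee\cdots\vee A_\lambda .
\end{equation}
The stage maps an incoming bit $z$ to
\[
f_K(z,\mbf{x})=b\oplus zR .
\]
Thus it outputs the parity $b$, corrupted by the ``noise'' $zR$.

\begin{algorithm}[ht]
\caption{The rank-five tensor}\label{alg:tensor}
\begin{algorithmic}
\REQUIRE independent keys $K_1,\dots,K_\lambda$, drawn once, and an index $\mbf{x}=(\mbf{x}^{(1)},\dots,\mbf{x}^{(\lambda)})$.
\STATE Set $z_0=0$.
\FOR{$i=1,\dots,\lambda$}
\STATE $z_i=f_{K_i}(z_{i-1},\mbf{x}^{(i)})$.
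\ENDFOR
\ENSURE $\T(\mbf{x})=(-1)^{z_\lambda}$.
\end{algorithmic}
\end{algorithm}

Each bit of the index is one mode. We order the modes by stage. Within a stage we list $\mbf{X}_2,\dots,\mbf{X}_\lambda,\mbf{X}_1$, each of them row by row.

\begin{proposition}\label{prop:five}
The tensor of Algorithm~\ref{alg:tensor} has order $m=k\lambda^2(\lambda+1)/2$ and is computed by a read-once branching program of width five. In particular, its TT-rank is at most five.
\end{proposition}
\begin{proof}
Each stage reads $k(1+\cdots+\lambda)$ bits, which gives the order. Call the states $\mathsf{O},\mathsf{Y},\mathsf{N},\mathsf{P}_0,\mathsf{P}_1$. A stage begins in $\mathsf{O}$ if $z=0$ and in $\mathsf{P}_0$ if $z=1$. It applies the following rules, each of which fixes the states it does not mention.
\begin{enumerate}
\item On reading a bit of $\mbf{X}_j$, exchange $\mathsf{P}_0$ and $\mathsf{P}_1$ if this bit and the matching bit of $\mbf{s}_j$ both equal $1$.
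\item After row $l$ of $\mbf{X}_j$ with $j\ge2$, send $\mathsf{P}_{\mbf{w}_j(l)}$ to $\mathsf{P}_0$ and the other $\mathsf{P}$-state to $\mathsf{N}$.
\item After all of $\mbf{X}_j$ with $j\ge2$, send $\mathsf{P}_0$ to $\mathsf{Y}$ and $\mathsf{N}$ to $\mathsf{P}_0$.
\end{enumerate}
After $\mbf{X}_\lambda$, the state is $\mathsf{Y}$ exactly when $zR=1$. Now send $\mathsf{Y}$ to $\mathsf{P}_{1\oplus\mbf{w}_1}$ and all other states to $\mathsf{P}_{\mbf{w}_1}$, and read $\mbf{X}_1$ by rule 1. The stage ends in $\mathsf{P}_{b\oplus zR}$, which determines the initial state of the next stage. Maps that read no bit are composed with the preceding transition.
\end{proof}

The construction has two properties. First, the chain \emph{forgets}: a stage with $R=0$ ignores its incoming bit, so replacing $z_0$ by a fresh bit almost never changes an observation. Second, the chain \emph{renews} randomness: if the incoming bit is fresh, then the outgoing bit looks fresh.

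To prove the second property, we add to $R$ an imaginary fresh event of probability $2^{-\lambda}$. This event is too rare to be observed, but it is enough to hide $A_\lambda$. The two events together hide $A_{\lambda-1}$, and so on. The noise rate roughly doubles at each step, until it is large enough to hide $b$.

\subsection{Concentrating the Noise into Bursts}
Hiding $A_j$ behind noise of rate about $2^{-j}$ seems to require LPN at that rate, which is easy when $j$ is large. The difficulty is that one error can make a vector that differs from $\mbf{w}_j$ in one position equal to $\mbf{w}_j$. However, the $j$ parities in $A_j$ share one secret. We may therefore mix $j$ samples by a random invertible matrix, which is never revealed. Any error is then spread over the whole batch, and a false match has probability $O(2^{-j})$.

For $2\le j\le\lambda$ put
\begin{equation}\label{eq:phi}
a=(1-\eta)^j,\qquad \beta=\frac{1-a}{2^j-1},\qquad
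\phi_p(u)=\frac12\Big(p+(1-p)\,\frac{u-\beta}{a-\beta}\Big).
\end{equation}
Algorithm~\ref{alg:burst} is used only inside the reduction. Lemma~\ref{lem:burst} shows that its last step is well defined.

\begin{algorithm}[ht]
\caption{Simulation of a rare event}\label{alg:burst}
\begin{algorithmic}
\REQUIRE $j$ samples stacked as $(\mbf{Y},\mbf{y})\in\F^{j\times k}\times\F^j$, a pattern $\mbf{w}\in\F^j$ and a rate $p$.
\STATE Draw $\mbf{G}$ uniformly from the invertible $j\times j$ matrices over $\F$.
\STATE Set $\mbf{X}=\mbf{G}\mbf{Y}$ and $U=\one[\mbf{G}\mbf{y}=\mbf{w}]$.
\STATE Draw $V\sim\Ber(\phi_p(U))$.
\ENSURE $(\mbf{X},V)$.
\end{algorithmic}
\end{algorithm}

\subsection{Arbitrary Noise Rates via Binary Addition}\label{sec:adder}
For a general source $\mathbb{H}$ and any $\eta<1/2$ we use a second construction. Let $\gamma=1-2\eta$ and $\lambda\ge3$, and let $L$ be the least power of two with $L\ge32\lambda/\gamma^2$. Draw independent $h_{ij}\sim\mathbb{H}$ for $i\in[L]$ and $0\le j<J$, and set
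\begin{equation}\label{eq:W}
W=\sum_{j=0}^{J-1}2^j\sum_{i=1}^Lh_{ij}(\mbf{x}_{ij}).
\end{equation}
This is a sum of $L$ binary numbers, in which each column of digits will hide the next one. The \emph{carry tensor} is $(-1)^{\lfloor W/2^{J-1}\rfloor}$, where the $\mbf{x}_{ij}\in[d]^k$ are disjoint blocks of modes, listed by increasing $j$.

\begin{proposition}\label{prop:carry}
If every $(-1)^{h_{ij}}$ has TT-rank at most $r$, then the carry tensor has TT-rank at most $2L(r+1)$. For the rank-one source it is computed by a program of width $4L$.
\end{proposition}
\begin{proof}
Keep a counter $v$, initially zero. Add the bits $h_{ij}(\mbf{x}_{ij})$ in order, and replace $v$ by $\lfloor v/2\rfloor$ between columns. By induction $v\le L-1$ at the start of each column, so $v\le2L-1$ throughout. The final value is $\lfloor W/2^{J-1}\rfloor$.

Consider a separation inside, or at an end of, the block $\mbf{x}_{ij}$. If $v$ is the counter just before this block, the tensor equals
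\[
\sum_{u=0}^{2L-1}\one[v=u]\,\big(\alpha_u+\alpha'_u(-1)^{h_{ij}(\mbf{x}_{ij})}\big),
\]
where $\alpha_u$ and $\alpha'_u$ depend only on later blocks. Each summand has rank at most $r+1$ across the separation. For the rank-one source, it suffices to store $v$ and one running parity.
\end{proof}

\section{Hardness Guarantee}\label{sec:hard}
Throughout, $\tau'$ denotes $\tau$ plus $n$ times a fixed polynomial in the parameters of the construction. We begin with the main theorem.

\begin{theorem}\label{thm:main}
Let $\lambda\ge2$ and $\eta\le1/(4\lambda)$. The random sign tensor $\T$ of Algorithm~\ref{alg:tensor} has mode size $2$, order $m\le k\lambda^3$ and TT-rank at most five. For all $n$ and $\tau$,
\begin{equation}\label{eq:main}
\Delta_\tau\big(\Obs_n(\T),\Null_n\big)\le\lambda^2\,\lpn(\lambda n,\tau')+(\lambda+1)\,n\,2^{-\lambda}.
\end{equation}
Suppose that $\mathrm{LPN}(\eta)$ holds for some $\eta=o(1/\log k)$, and take $\lambda=\min\{k,\lfloor1/(4\eta)\rfloor\}$. Then, for every constant $C$, an algorithm of cost $m^C$ that receives exact, uniformly sampled entries $m^{-C}$-completes $\T$ with only negligible probability.
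\end{theorem}

The next three theorems cover other assumptions and the regime of fixed order. They are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{theorem}\label{thm:any}
Let $\mathbb{H}$ be a source on $[d]^k$ whose sign tensors have TT-rank at most $r$. With the parameters of Section~\ref{sec:adder} and $J=\lambda+\log L$, the carry tensor $\T$ has order $kLJ$ and TT-rank at most $2L(r+1)$, and
\[
\Delta_\tau\big(\Obs_n(\T),\Null_n\big)\le LJ\,\varepsilon_{\mathbb{H},\eta}(n,\tau')+(2LJ+1)\,n\,2^{-\lambda}.
\]
In particular, if $\mathrm{LPN}(\eta)$ holds for some constant $\eta<1/2$, then the last conclusion of Theorem~\ref{thm:main} holds for sign tensors with $d=2$ and any prescribed rank bound $\omega(\log m)$.
\end{theorem}

\begin{theorem}\label{thm:fixed}
Fix $m\ge3$ and $\epsilon\in(0,1)$, and assume $\mathrm{XOR}(m,\eta)$ for some constant $\eta<1/2$. Let $B$ be an integer with $\log d\le B\le d^{o(1)}$. There is a random tensor $\T$ of order $m$ and mode size $d$ with the following properties.
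\begin{enumerate}
\item Its CP rank, and hence its TT-rank, is $O(B\log d)$. Moreover $\|\T\|_\infty\le1$, and $\|\T\|_F^2=\Omega(d^m/\log d)$ with probability $1-o(1)$.
\item A polynomial-time algorithm that receives $d^{m/2-\epsilon}$ uniformly sampled entries, each rounded down to a multiple of $2^{-B}$, $0.01$-completes $\T$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lwe}
Let $\chi$ be a law on $\{-E,\dots,E\}$ with rational probabilities of polynomial bit length. Let $\lambda\ge1$, and let $q\ge2(2E+1)^2(\lambda+1)^2$ be a power of two. There is a random program of width $q(\lambda+1)$ on $m=(\lambda+1)k\log q$ bits whose tensor $\T$ satisfies
\[
\Delta_\tau\big(\Obs_n(\T),\Null_n\big)\le(\lambda+1)\big(\varepsilon^{\mathrm{LWE}}_{k,q,\chi}(n,\tau')+n\,2^{-\lambda}\big).
\]
\end{theorem}

\subsection{Key Lemmas}
The first lemma describes the output of Algorithm~\ref{alg:burst} exactly.

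\begin{lemma}\label{lem:burst}
Let $2\le j\le\lambda$, $\eta\le1/(4\lambda)$ and $2^{-j-1}\le p\le1$. Then $\phi_p(0)$ and $\phi_p(1)$ lie in $[0,1]$. Moreover, the following hold.
\begin{enumerate}
\item If the input consists of LPN samples with a fixed secret $\mbf{s}$, then $\mbf{X}$ is uniform and
\[
\Pr[V=1\mid\mbf{X}]=\tfrac12\big(p+(1-p)\one[\mbf{X}\mbf{s}=\mbf{w}]\big).
\]
\item If the input has law $\Null_j$, then $\mbf{X}$ is uniform and
\[
\Pr[V=1\mid\mbf{X}]=\tfrac12\big(p+(1-p)2^{-j}\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $1-a\le j\eta\le1/4$ and $2^j-1\ge\frac34 2^j$. Hence $\beta\le2^{-j}/3\le1/12$ and $a-\beta\ge2/3$. It follows that $\beta/(a-\beta)\le2^{-j-1}\le p$, so $\phi_p(0)\ge0$. Also $(1-\beta)/(a-\beta)\le3/2$, so $\phi_p(0)\le\phi_p(1)\le3/4$.

In the first case $\mbf{y}=\mbf{Y}\mbf{s}+\mbf{e}$, and so $\mbf{G}\mbf{y}=\mbf{X}\mbf{s}+\mbf{G}\mbf{e}$. For each fixed $(\mbf{G},\mbf{e})$ the matrix $\mbf{X}=\mbf{G}\mbf{Y}$ is uniform. Therefore $\mbf{X}$ is independent of $\mbf{G}\mbf{e}$. The vector $\mbf{e}$ vanishes with probability $a$. For each fixed $\mbf{e}\ne0$, the vector $\mbf{G}\mbf{e}$ is uniform among the nonzero vectors. Thus $\mbf{G}\mbf{e}$ takes each nonzero value with probability $\beta$, and
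\[
\mathbb{E}[U\mid\mbf{X}]=\beta+(a-\beta)\one[\mbf{X}\mbf{s}=\mbf{w}].
\]
In the second case $(\mbf{X},\mbf{G}\mbf{y})$ is uniform. Since $a+(2^j-1)\beta=1$, we get
\[
\mathbb{E}[U\mid\mbf{X}]=2^{-j}=\beta+(a-\beta)2^{-j}.
\]
Both claims follow because $\phi_p$ is affine.
\end{proof}

Next we show that one stage renews a fresh bit.

\begin{lemma}\label{lem:stage}
Let $\lambda\ge2$ and $\eta\le1/(4\lambda)$. Draw one key $K$, and let $P$ be the law of $n$ pairs $(\mbf{x},f_K(z,\mbf{x}))$ in which $\mbf{x}$ and $z$ are fresh and uniform. Then
\[
\Delta_\tau(P,\Null_n)\le\lambda\,\lpn(\lambda n,\tau')+n2^{-\lambda}.
\]
\end{lemma}
\begin{proof}
Define $p_\lambda=2^{-\lambda}$ and $p_{j-1}=p_j+(1-p_j)2^{-j}$ for $j=\lambda,\dots,2$. Since $2^{-j}\le p_{j-1}\le p_j+2^{-j}$, downward induction gives
\begin{equation}\label{eq:p}
2^{-j-1}\le p_j\le2^{-j}\qquad(1\le j\le\lambda).
\end{equation}
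For $j\in[\lambda]$, let $H_j$ be the law of $n$ observations with one random key and labels
\[
b\oplus z\,(A_2\vee\cdots\vee A_j\vee E_j),
\]
where $z\sim\Ber(1/2)$ and $E_j\sim\Ber(p_j)$ are fresh. For $j=1$ the disjunction consists of $E_1$ alone.

{\it Step 1: from $P$ to $H_\lambda$.} Under the natural coupling, the labels agree unless some copy of $E_\lambda$ equals $1$. The total variation distance is thus at most $n2^{-\lambda}$.

{\it Step 2: from $H_j$ to $H_{j-1}$, for $j\ge2$.} We are given $jn$ samples, which are either LPN samples or null samples. In the former case the unknown secret plays the role of $\mbf{s}_j$. Draw the rest of the key, including $\mbf{w}_j$. Produce each observation as follows.
\begin{enumerate}
\item Run Algorithm~\ref{alg:burst} on $j$ unused samples, with pattern $\mbf{w}_j$ and rate $p_j$. This is allowed by \eqref{eq:p}. Call the output $(\mbf{X}_j,V)$.
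\item Draw the other matrices of the index uniformly. Compute $b$ and $D=A_2\vee\cdots\vee A_{j-1}$, where $D=0$ if $j=2$. Neither quantity involves $\mbf{s}_j$.
\item If $D=1$, replace $V$ by a fresh uniform bit. Output the label $b\oplus V$.
\end{enumerate}
The indices are uniform and independent of the key. Conditionally on the key and all indices, the bits $V$ of different observations are independent.

For LPN samples, Lemma~\ref{lem:burst} shows that $V=1$ has conditional probability $1/2$ if $D\vee A_j=1$, and $p_j/2$ otherwise. This is the conditional law of $z(D\vee A_j\vee E_j)$, so the output has law $H_j$. For null samples, the probability is $1/2$ if $D=1$, and $p_{j-1}/2$ otherwise. The output then has law $H_{j-1}$. By \eqref{eq:post},
\[
\Delta_\tau(H_j,H_{j-1})\le\lpn(\lambda n,\tau').
\]

{\it Step 3: from $H_1$ to $\Null_n$.} The labels of $H_1$ are $\mbf{X}_1\mbf{s}_1\oplus\mbf{w}_1\oplus zE_1$. The noise $zE_1$ is fresh, with rate $p_1/2\in[1/8,1/4]$, while $\eta\le1/8$. Given $n$ samples, flip each label independently with probability $(p_1/2-\eta)/(1-2\eta)$. Then add one uniform bit $\mbf{w}_1$ to all labels, and append uniform matrices $\mbf{X}_2,\dots,\mbf{X}_\lambda$ to each index. This maps LPN samples to $H_1$ and null samples to $\Null_n$. Hence $\Delta_\tau(H_1,\Null_n)\le\lpn(\lambda n,\tau')$.

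Adding the bounds from Step 1, the $\lambda-1$ instances of Step 2, and Step 3 proves the lemma.
\end{proof}

The last lemma is the usual hold-out argument, which turns a completion algorithm into a test.\begin{lemma}\label{lem:test}
Let $\T$ be a random tensor with $\|\T\|_\infty\le1$. Let $P_n$ be the law of $n$ observations whose labels are a fixed function of $\T(\mbf{x})$, lie in $[-1,1]$, and differ from $\T(\mbf{x})$ by at most $\zeta$. Let $Q_n$ have uniform indices and fresh labels from a law on $[-1,1]$ with mean in $[-\zeta,\zeta]$. Suppose that an algorithm of cost $\tau$, run on $P_n$, achieves
\[
\|\T\|_F^2-\|\widehat\T-\T\|_F^2\ge\delta d^m
\]
with probability $p$, where $\delta\ge8\zeta$. Then, for every $v\ge1$,
\[
p\le\Delta_{\operatorname{poly}(\tau,v)}(P_{n+v},Q_{n+v})+2e^{-v\delta^2/128}.
\]
\end{lemma}
\begin{proof}
Run the algorithm on the first $n$ observations and clip its output to $[-1,1]$. This does not increase the error. Accept if the average of $y\,\widehat\T(\mbf{x})$ over the other $v$ observations $(\mbf{x},y)$ is at least $\delta/4$.

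Entrywise, $\T^2-(\widehat\T-\T)^2\le2\T\widehat\T$. If the algorithm succeeds, the conditional mean of the average is therefore at least $\delta/2-\zeta\ge3\delta/8$. Under $Q_{n+v}$ it is always at most $\zeta\le\delta/8$. By Hoeffding's inequality, the test accepts with probability at least $p-e^{-v\delta^2/128}$ under $P_{n+v}$, and at most $e^{-v\delta^2/128}$ under $Q_{n+v}$.
\end{proof}

\subsection{Proof of Main Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:five} gives the order and the rank. For $0\le i\le\lambda$, let $\mathsf{D}_i$ be the law of $n$ observations obtained by taking $z_i$ to be a fresh uniform bit and then running stages $i+1,\dots,\lambda$. The whole index is observed in every case. Thus $\mathsf{D}_\lambda=\Null_n$.

Couple $\Obs_n(\T)$ and $\mathsf{D}_0$ by using the same keys and indices. The two labels of an observation can differ only if $R=1$ in all $\lambda$ stages. Fix the index of this observation. The patterns $\mbf{w}_j$ are uniform, so each stage has
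\[
\Pr[R=1]\le\sum_{j\ge2}2^{-j}=\frac12 .
\]
The keys of different stages are independent, so the labels differ with probability at most $2^{-\lambda}$. A union bound over the observations gives $\Delta_\tau(\Obs_n(\T),\mathsf{D}_0)\le n2^{-\lambda}$.

Now fix $i\in[\lambda]$ and consider the following map on $n$ pairs $(\mbf{x}^{(i)},z_i)$. It draws the keys $K_{i+1},\dots,K_\lambda$, extends each index by uniform blocks for all other stages, and runs stages $i+1,\dots,\lambda$. It sends the law $P$ of Lemma~\ref{lem:stage} to $\mathsf{D}_{i-1}$, and the null law to $\mathsf{D}_i$. By \eqref{eq:post} and Lemma~\ref{lem:stage},
\[
\Delta_\tau(\mathsf{D}_{i-1},\mathsf{D}_i)\le\lambda\,\lpn(\lambda n,\tau')+n2^{-\lambda}.
\]
Summing over $i$ proves \eqref{eq:main}.

For the last assertion, the chosen $\lambda$ is $\omega(\log k)$, and $k\le m\le k^4$. The right-hand side of \eqref{eq:main} is therefore negligible for all polynomial $n$ and $\tau$. Since $\|\T\|_F^2=2^m$, we conclude by Lemma~\ref{lem:test} with $\zeta=0$, $\delta=m^{-C}$ and $v=\lceil m^{2C+1}\rceil$.
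\end{proof}

\section{Consequences and Limitations}\label{sec:cons}

\subsection{A Statistical-Computational Gap}
With a fixed initial state there are at most $2^5\,5^{10m}$ programs of width five. A program that is wrong on an $\epsilon$ fraction of the entries fits $n$ observations with probability at most $e^{-\epsilon n}$. Exhaustive search therefore attains $\|\widehat\T-\T\|_F^2\le4\epsilon\|\T\|_F^2$ from $O(m/\epsilon)$ entries, with probability at least $1-2^{-m}$. If the entries may be chosen adaptively, Angluin's algorithm \cite{Ang} attains this accuracy in polynomial time. The obstacle in Theorem~\ref{thm:main} is thus the cost of computing from randomly located entries. It applies to RGD and PRGD with any efficiently computable metric and initialization.

Stronger assumptions give explicit rates. The next statement assumes that the known attacks on LPN, namely guessing noiseless equations and the algorithm of \cite{BKW}, are optimal up to the constant in the exponent.

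\begin{corollary}
Suppose that $\lpn(S,S)\le1/S$, where $S=S(k)$ is as below and $c>0$ is a constant. Consider algorithms that $0.01$-complete our tensors with probability at least $0.01$.
\begin{enumerate}
\item If $\eta=1/\lceil\sqrt k\rceil$ and $S=2^{c\sqrt k}$, then the cost at TT-rank five is $2^{\Omega(m^{1/5})}$.
\item If $\eta$ is constant and $S=2^{ck/\log k}$, then the cost at TT-rank $O(m^{1/3})$ is $2^{\Omega((m/\log m)^{1/3})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case use \eqref{eq:main} with $\lambda=\lfloor\sqrt k/4\rfloor$, so that $m=\Theta(\lambda^5)$. In the second use Theorem~\ref{thm:any} with $\lambda=\lceil k/\log k\rceil$, so that $m=\Theta(\lambda^3\log\lambda)$. Then apply Lemma~\ref{lem:test}.
\end{proof}

\subsection{Worst-Case Lattice Problems}
We use the following result of Peikert, Regev and Stephens-Davidowitz \cite{PRS}, which builds on \cite{Reg}. For any modulus $q$ and any $\alpha\in(0,1)$ with $\alpha q>2\sqrt k$, there is a polynomial-time quantum reduction from worst-case GapSVP in dimension $k$, with approximation factor $\widetilde O(k/\alpha)$, to decision LWE with Gaussian errors of parameter $\alpha q$.

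Take $\alpha q=3\sqrt k$ and round the labels to integers. Up to negligible total variation, the error law is then a rational law $\chi$ with $E=\lceil\sqrt k\log k\rceil$. With $\lambda=\lceil\log^2k\rceil$, Theorem~\ref{thm:lwe} applies for some $q=\widetilde O(k)$. By Lemma~\ref{lem:test}, polynomial-time noiseless completion of sign tensors with $d=2$ and TT-rank $\widetilde O(m)$ would give polynomial-size quantum circuits for GapSVP with factor $\widetilde O(k^{3/2})$.

\subsection{Learning Branching Programs and Automata}
If a sign tensor agrees with $\T$ on at least a fraction $1/2+\delta$ of the entries, then multiplying it by $2\delta$ gives a $4\delta^2$-completion. Under the assumption of Theorem~\ref{thm:main}, read-once branching programs of width five are therefore not even weakly learnable in polynomial time from uniform examples. This holds although the variable order is known and the hypothesis class is arbitrary.

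A program of width $w$ is a deterministic finite automaton with $O(wm)$ states on words of length $m$. Hence Theorems~\ref{thm:any} and~\ref{thm:lwe} give the hardness of weakly learning automata under the uniform distribution, obtained in \cite{DV} from local pseudorandom generators, from constant-noise LPN or from LWE.

\subsection{Limitations}
All our lower bounds are conditional. For growing order they are superpolynomial or subexponential, and do not reach $2^{m/2}$. The exponent $m/2$ in Theorem~\ref{thm:fixed} is proved only for entries known to $B$ digits. We do not settle TT-ranks two, three and four.

The sign tensors have optimal spikiness, but their programs contain states that are reached very rarely. We do not bound their incoherence or their condition number $\kappa$ by a polynomial. Here $\kappa$ is the ratio of the largest to the smallest nonzero singular value over all separations. The theorems therefore leave room for algorithms whose cost is polynomial in $m$ and in these two parameters. They do exclude a cost polynomial in $m$ and $\log\kappa$. Indeed, each separation in Theorem~\ref{thm:main} is an integer matrix of rank at most five. Its nonzero singular values are at most $2^{m/2}$, and their product is at least $1$ by the Cauchy--Binet formula. Thus $\kappa\le2^{5m/2}$.

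\section{Conclusion}\label{sec:end}
We showed that noiseless TT-format completion inherits the hardness of learning parity with noise, already for sign tensors of TT-rank five. The reason is that a tensor train can produce its own noise: five states suffice to amplify an unobservably rare perturbation to a constant rate, while forgetting where the randomness came from. Low rank, flat entries and exact data are thus not enough for efficient completion from uniform samples. Under the assumptions used here, any guarantee that is polynomial in the order must rely on further structure of the tensor or on a different sampling scheme.

\appendix
\section{Proofs of Theorem~\ref{thm:any} and Theorem~\ref{thm:fixed}}\label{app:A}
We keep the notation of Section~\ref{sec:adder}, and let $S$ be a sum of $L$ independent uniform bits. The first lemma is a form of the binomial mechanism from differential privacy \cite{DKMMN}. It says that $S+2b$ can be simulated from a noisy copy of $b$.

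\begin{lemma}\label{lem:binom}
There are efficiently samplable laws $Q_0,Q_1$ such that, for $b\in\{0,1\}$, the mixture $(1-\eta)Q_b+\eta Q_{1-b}$ is within total variation distance $2^{-\lambda}$ of the law $P_b$ of $S+2b$.
\end{lemma}
\begin{proof}
Put $c=L/2+1$ and $I=\{v\in\mathbb{Z}:|v-c|\le\gamma L/4\}$. Since $P_1(v)=P_0(2c-v)$, we have $P_0(I)=P_1(I)$. Since $\gamma L\ge8$, Hoeffding's inequality gives
\[
1-P_0(I)\le\Pr\big[|S-L/2|>\gamma L/8\big]\le2e^{-\gamma^2L/32}\le2e^{-\lambda}\le2^{-\lambda}.
\]
For $v=c+u\in I$,
\[
\frac{P_1(v)}{P_0(v)}=\frac{(c+u)(c-1+u)}{(c-u)(c-1-u)},\qquad
\frac{|P_1(v)-P_0(v)|}{P_1(v)+P_0(v)}=\frac{|u|(2c-1)}{c(c-1)+u^2}\le\frac{4|u|}{L}\le\gamma .
\]
Let $P_b'$ be $P_b$ conditioned on $I$. Then
\[
Q_b=\frac{P_0'+P_1'}{2}+\frac{P_b'-P_{1-b}'}{2\gamma}
\]
is a probability law with explicit rational weights, and $(1-\eta)Q_b+\eta Q_{1-b}=P_b'$.
\end{proof}

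\begin{lemma}\label{lem:adder}
Let the points $\mbf{x}_{ij}$ of an index $\mbf{x}$ be either independent and uniform, or all equal to one uniform point. Let $W^\circ$ be the sum \eqref{eq:W} with every $h_{ij}(\mbf{x}_{ij})$ replaced by a fresh uniform bit, and let $S$ be fresh. Then the distance $\Delta_\tau$ between $n$ observations $(\mbf{x},2W+S)$ and $n$ observations $(\mbf{x},2W^\circ+S)$ is at most
\[
LJ\big(\varepsilon_{\mathbb{H},\eta}(n,\tau')+2n2^{-\lambda}\big).
\]
\end{lemma}
\begin{proof}
Replace the $h_{ij}$ by fresh bits one at a time, in order of increasing $j$. When $h_{ij}$ is about to be replaced, the label has the form
\[
2^j\big(S'+2h_{ij}(\mbf{x}_{ij})\big)+Z.
\]
Here $S'$ is the sum of the $L$ fresh bits in column $j-1$, or $S'=S$ if $j=0$. The remainder $Z$ involves neither $S'$ nor $h_{ij}$.

Given $n$ samples, draw all the other functions. For each sample $(\mbf{x}_{ij},y)$, complete the index, generate $Z$, and use a draw from $Q_y$ in place of the bracket. If $y=h_{ij}(\mbf{x}_{ij})\oplus e$, then by Lemma~\ref{lem:binom} the output is within total variation distance $n2^{-\lambda}$ of the law before the replacement. If $y$ is fresh and uniform, the draw has law $(Q_0+Q_1)/2$, which is within $2^{-\lambda}$ of $(P_0+P_1)/2$. The output is then within $n2^{-\lambda}$ of the law after the replacement. Apply \eqref{eq:post} and sum over the $LJ$ replacements.
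\end{proof}

We also use a simple observation. At any fixed index, the summand $\sum_j2^jh_{1j}(\mbf{x}_{1j})$ of $W$ is uniform on $\{0,\dots,2^J-1\}$ and independent of the other summands. Consequently,
\begin{equation}\label{eq:unif}
2W\text{ and }2W^\circ\text{ are each uniform on the even residues modulo }2^{J+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Proposition~\ref{prop:carry} bounds the rank. The label of the carry tensor is the binary digit of weight $2^J$ in $2W$. Adding $S\le L$ changes this digit only if $2W\bmod2^J\ge2^J-L$. By \eqref{eq:unif}, this has probability $L2^{-J}=2^{-\lambda}$ for each observation. Again by \eqref{eq:unif}, the same digit of $2W^\circ+S$ is a fresh uniform bit. A union bound and Lemma~\ref{lem:adder} now give the stated inequality.

For the last assertion use the rank-one source with $d=2$. The rank is $O(\lambda)$ and the order is $O(k\lambda^2)$. Any $\lambda\le k$ with $\lambda=\omega(\log k)$ makes the bound negligible. Choose it to grow slowly enough to meet the prescribed rank bound, and apply Lemma~\ref{lem:test}.
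\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use the rank-one source on $[d]^m$, with all $\mbf{x}_{ij}$ equal to $\mbf{x}$. Take $\lambda=\lceil m\log d\rceil$ and $J=B+\lambda$, so that $L=\Theta(\log d)$. Define
\[
\T(\mbf{x})=\frac1{L2^J}\sum_{i,j}2^j(-1)^{h_{ij}(\mbf{x})}=\frac{L(2^J-1)-2W}{L2^J}.
\]

{\it Rank and norm.} This is a combination of $LJ=O(B\log d)$ rank-one sign tensors. Its coefficients are positive, with sum at most $1$ and sum of squares at least $1/(4L)$. The inner product of two distinct sign tensors in this sum, divided by $d^m$, has second moment $d^{-m}$. The cross terms in $d^{-m}\|\T\|_F^2$ therefore have total expected absolute value at most $d^{-m/2}$. By Markov's inequality, $\|\T\|_F^2\ge d^m/(8L)$ with probability $1-o(1)$.

{\it Amplification.} Let $N=2\lceil d^{m/2-\epsilon}\rceil$. We claim that $\varepsilon_{\mathbb{H},\eta}(N,\tau)\le d^{-\epsilon/4}$ for every polynomial $\tau$ and all large $d$. Suppose that a test has a larger advantage. Take $O(d^{\epsilon/2})$ batches of $N$ samples, and add to the labels of each batch an independent function drawn from $\mathbb{H}$. The source is uniform on a group, so planted batches become independent planted instances, while null batches remain null. Thresholding the fraction of batches that the test accepts gives advantage above $1/2$ from $O(d^{m/2-\epsilon/2})$ samples. This contradicts $\mathrm{XOR}(m,\eta)$.

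{\it Rounding.} Put $Z=L(2^J-1)-2W$. The observed label is $2^{-B}\lfloor Z/(L2^\lambda)\rfloor$. For large $d$, the number $L2^\lambda$ divides $2^{J+1}$. By \eqref{eq:unif}, $Z$ is then uniform on the even residues modulo $L2^\lambda$. Subtracting $S\le L$ from $Z$ thus changes the label with probability at most $2^{-\lambda}$. The same is true with $W^\circ$ in place of $W$. By Lemma~\ref{lem:adder}, the distance $\Delta_\tau$ between $N$ rounded observations and their counterparts computed from $W^\circ$ is at most
\[
LJ\,d^{-\epsilon/4}+(2LJ+2)\,N\,2^{-\lambda}=o(1).
\]
The counterpart labels are fresh and lie in $[-1,1]$. They are obtained by rounding a symmetric random variable, so their mean is at most $2^{-B}$ in absolute value. Apply Lemma~\ref{lem:test} with $\zeta=2^{-B}$, $\delta=1/(800L)$ and $v=L^3$. Together with the lower bound on $\|\T\|_F$, this completes the proof.
\end{proof}

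\section{Proof of Theorem~\ref{thm:lwe}}\label{app:B}
Let $\mu$ be the law on $[\lambda+1]$ with $\mu(g)=2^{-g}$ for $g\le\lambda$ and $\mu(\lambda+1)=2^{-\lambda}$. Let $\pi=\chi\times\mu$, a law on the set $\mathbb{A}=\{-E,\dots,E\}\times[\lambda+1]$. Put $M=|\mathbb{A}|$, so that $q\ge2M^2$. The following sampler combines the alias method \cite{Wal} with binary expansions.

\begin{lemma}\label{lem:alias}
There is an efficiently computable map $\Phi:\mathbb{Z}_q\times[\lambda+1]\to\mathbb{A}$ with two properties.
\begin{enumerate}
\item If $u$ is uniform and $g\sim\mu$ is independent of $u$, then the law of $\Phi(u,g)$ is within total variation distance $2^{-\lambda}$ of $\pi$.
\item For at least half of all $t\in\mathbb{Z}_q$, the value $\Phi(t+e,g)$ is the same for every $(e,g)\in\mathbb{A}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $a_*\in\mathbb{A}$ with $\pi(a_*)\ge1/M$. Go through the residues $0,1,\dots,q-1$ in order. To each $a\ne a_*$ assign a run of $\lfloor q\pi(a)\rfloor$ consecutive residues, followed by one \emph{mixed} residue. This uses at most $q(1-1/M)+M\le q$ residues. The remaining ones form the run of $a_*$.

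On the run of $a$, put $\Phi(u,g)=a$. At the mixed residue of $a$, put $\Phi(u,g)=a$ if $g\le\lambda$ and the $g$-th binary digit of the fractional part of $q\pi(a)$ is $1$. Otherwise put $\Phi(u,g)=a_*$. Each $a\ne a_*$ then receives probability between $\pi(a)-2^{-\lambda}/q$ and $\pi(a)$. This proves the first property.

If the cyclic interval $t+\{-E,\dots,E\}$ contains neither $0$ nor a mixed residue, it lies in a single run. This fails for at most $M(2E+1)\le q/2$ values of $t$, which proves the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Regard the index as $\lambda+1$ vectors $\mbf{x}^{(i)}\in\mathbb{Z}_q^k$ written in binary. Draw independent uniform keys $(\mbf{s}_i,w_i)\in\mathbb{Z}_q^k\times\mathbb{Z}_q$, and put $t_i=\langle\mbf{x}^{(i)},\mbf{s}_i\rangle+w_i$. Starting from $(e_0,g_0)=(0,1)$, define
\[
(e_i,g_i)=\Phi(t_i+e_{i-1},\,g_{i-1})\quad(i\in[\lambda]),\qquad
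\T(\mbf{x})=(-1)^{t_{\lambda+1}+e_\lambda}.
\]
The sign is well defined because $q$ is even. While reading block $i$, a program only has to store $g_{i-1}$ and a running sum modulo $q$ that starts at $w_i+e_{i-1}$. Its width is $q(\lambda+1)$.

For $0\le i\le\lambda$, let $\mathsf{D}_i$ be the law of the observations when $(e_i,g_i)$ is replaced by a fresh draw from $\pi$. At any fixed index the $t_i$ are independent and uniform. By the second property in Lemma~\ref{lem:alias}, the label depends on $(e_0,g_0)$ with probability at most $2^{-\lambda}$. Hence $\Obs_n(\T)$ is within total variation distance $n2^{-\lambda}$ of $\mathsf{D}_0$.

In $\mathsf{D}_{i-1}$, the pairs $(\mbf{x}^{(i)},t_i+e_{i-1}-w_i)$ are LWE samples. Everything else can be generated from them without knowing $\mbf{s}_i$, since $g_{i-1}$ is independent of $e_{i-1}$. By \eqref{eq:post}, replacing their labels by fresh uniform residues costs at most $\varepsilon^{\mathrm{LWE}}_{k,q,\chi}(n,\tau')$. For $i\le\lambda$, the first property in Lemma~\ref{lem:alias} shows that the resulting law is within $n2^{-\lambda}$ of $\mathsf{D}_i$. For $i=\lambda+1$, the resulting law is $\Null_n$. The triangle inequality completes the proof.
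\end{proof}

\end{document}
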